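# Label-Activity Generalization Bounds for Label-Specific Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-specific representation learning (LSRL) gives each of $c$ labels its own representation and its own norm constraint. Zhang and Zhang [2024] stated a generalization bound for LSRL that depends only logarithmically on $c$. We show that this bound fails for the Subset loss, and we replace it by a bound in terms of *label activities* $p_j(f)$, which measure how often the loss of a predictor $f$ depends on label $j$. For norm-bounded linear classifiers on fixed bounded representations, and a bounded $\ell_\infty$ Lipschitz loss, label $j$ contributes at most order $\min\{p_j,\sqrt{p_j\log(ej/p_j)/n}\}$ to the generalization gap. This holds for all predictors simultaneously, and the remaining terms are $O(n^{-1/2})$ with no dependency on $c$. For the Subset loss and every prescribed activity profile of total mass at most one, we determine the worst-case gap up to absolute constants. The upper bound extends to learned representations, at the price of logarithmic factors and the complexities of the single-label classes.

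## 1 Introduction

In multi-label learning, the features that separate one label may be useless for another. LSRL therefore builds a separate representation for each label. Label sets are often as large as the training set, so a generalization theory for LSRL has to say what each additional label costs.

Zhang and Zhang [2024, Theorem 1] proposed that it costs almost nothing. For weights of norm at most $\Lambda$, representations of norm at most $A$, and a loss that is $\rho$-Lipschitz in the $\ell_\infty$ norm, they stated a gap of order $\rho\Lambda A\sqrt{\log(nc)}\log n/\sqrt n$. We show that this is false in general: for the hinge Subset loss, the gap can be constant when $c=n$. On the other hand, the valid worst-case bounds for this loss grow at least like $\sqrt{c/n}$. They charge a label that almost never affects the loss as much as one that always does.

We give a bound that charges each label according to its effect on the loss of the predictor at hand. For the Subset loss, the activity $p_j(f)$ is the probability that $j$ is the worst label and has positive loss. Our contributions are as follows.

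- We prove a localized vector-contraction inequality and a generalization bound in which $c$ does not appear (Lemma 1, Theorem 1). For fixed representations, one consequence is that every $f$ has gap
$$O\Big(\rho\Lambda A\Big(1+\sum_j\sqrt{p_j(f)}\Big)\sqrt{\log(2c)/n}\Big),$$
plus the usual confidence term. There is no factor $\log n$.
- We prove matching lower bounds for the Subset loss, for all $n$, $c$, norm constraints, and activity profiles of mass at most one (Theorem 2). This determines which such profiles guarantee the rate $n^{-1/2}$ uniformly in $c$.
- We extend the upper bound, up to logarithms, to learned representations (Theorem 3), and apply the results to three typical LSRL methods.

## 2 Related Work

### 2.1 Multi-Label Learning

Label-specific representations have been built from distances to cluster centers (LIFT [Zhang and Wu, 2015]), by sparse feature selection (LLSF [Huang et al., 2016]), and by neural networks gated with label embeddings (CLIF [Hang and Zhang, 2022]). We take the framework and these three examples from Zhang and Zhang [2024].

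### 2.2 Generalization Bounds for Multi-Label Learning

With one norm constraint per label, the inequality of Maurer [2016] gives $O(c/\sqrt n)$. Covering arguments for $\ell_\infty$ Lipschitz losses give $\sqrt{c/n}$ times logarithms of $n$ [Lei et al., 2019; Foster and Rakhlin, 2019]. For maxima of linear functions, which also govern $k$-means, the method of Appert and Catoni [2021] gives $\sqrt{c\log c/n}\,\log(n/c)$.

The best result we know removes the last logarithm. By [KM, Theorem 5.2], maxima of $r$ bounded linear forms on a Hilbert ball have Rademacher complexity $O(\sqrt{\log r/n})$. For the Subset loss with a monotone base loss, this gives $O(\sqrt{c\log c/n})$. Our Theorem 1 contains that rate as its worst case, for which we claim no novelty. It improves the rate by a factor of up to $\sqrt{c\log c}$ when the activities are uneven.

The closest activity-dependent result we know is that of Li et al. [2026], who bound the complexity of sparsely activated ReLU networks up to logarithms. Sums of per-coordinate square roots also occur in the regret of AdaGrad [Duchi et al., 2011]. That guarantee concerns one algorithm, whereas ours is uniform over the class.

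Our proofs use several known ideas: chaining with mutual information [Asadi et al., 2018], the supersample [Steinke and Zakynthinou, 2020], sequential coupling [Marton, 1996], and low-information decompositions of a measure into concentrated parts [Austin, 2018; Eldan, 2020].

## 3 Preliminaries

Let $D=((x_i,y_i))_{i\le n}$, with $n\ge2$, be drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{\pm1\}^c$. For $f:\mathcal X\to\mathbb R^c$, put $R(f)=\mathbb E\,\ell(f(x),y)$ and $\hat R_D(f)=\frac1n\sum_i\ell(f(x_i),y_i)$. The letter $C$ denotes absolute constants, which may change between occurrences. We assume that suprema are measurable and have measurable near-maximizers, which is automatic for countable classes.

### 3.1 Label-Specific Representation Learning

An LSRL predictor has components $f_j(x)=\langle w_j,z_j(x)\rangle$. Here $z_j$ maps into a separable Hilbert space $H_j$ and includes any nonlinear map used by the classifier. We consider two settings.

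**Fixed representations.** The $z_j$ are independent of $D$, with $\|z_j(x)\|\le A_j$, and
$$\mathcal F\subseteq\{x\mapsto(\langle w_j,z_j(x)\rangle)_{j\le c}:\ \|w_j\|\le\Lambda_j\text{ for all }j\}.\tag{1}$$
We write $B_j=\Lambda_jA_j>0$.

**Learned representations.** $\mathcal F$ is any class of maps $\mathcal X\to[-B,B]^c$. The labels may share parameters.

### 3.2 Related Evaluation Metrics

Let $\ell_b\ge0$ be a base loss. The Subset loss is $\max_j\ell_b(y_ju_j)$. The Hamming and Decomposable losses are the average and the sum of the same terms. The Ranking loss averages $\ell_b(u_j-u_{j'})$ over relevant $j$ and irrelevant $j'$.

### 3.3 Related Complexity Measures

Let $\epsilon$ be uniform on $\{\pm1\}^n$. The worst-case Rademacher complexity of $\mathcal F_j=\{f_j:f\in\mathcal F\}$ is
$$\tilde{\mathfrak R}_n(\mathcal F_j)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\epsilon_if_j(x_i).$$
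Let $\mathcal U\subseteq\mathbb R^c$ contain all score vectors $f(x)$.

**Definition 1 (Label activity).** A *$\rho$-certificate* measurably assigns to each $u\in\mathcal U$ and each $y$ a random set $\mathcal J\subseteq[c]$ such that
$$\ell(u,y)-\ell(u',y)\le\rho\,\mathbb E\max_{j\in\mathcal J}|u_j-u_j'|\qquad\text{for all }u'\in\mathcal U.\tag{2}$$
An empty maximum is zero. Put $\pi_j(u,y)=\mathbb P(j\in\mathcal J)$. The *activities* and the *effective number of labels* of $f$ are
$$p_j(f)=\mathbb E_{(x,y)\sim P}\,\pi_j(f(x),y),\qquad c_{\rm eff}(f)=\Big(\sum_j\sqrt{p_j(f)}\Big)^2.$$

Thus a certificate names labels whose scores must move if the loss is to decrease.

## 4 General Bounds for LSRL

We state the assumptions, then the contraction inequality, and then the bounds that follow from it. Full proofs are in the appendix.

**Assumption 1.** The loss takes values in $[0,M]$ on $\mathcal U$.

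**Assumption 2.** The loss is $\rho$-Lipschitz on $\mathcal U$ in the $\ell_\infty$ norm, and a $\rho$-certificate has been fixed.

The choice $\mathcal J=[c]$ is always available. The usual losses have much smaller certificates.

**Proposition 1.** *There is a $\rho$-certificate with $|\mathcal J|\le1$ in each of the following cases.*

1. *The loss is convex in $u$ and $\rho$-Lipschitz in the $\ell_\infty$ norm on $\mathbb R^c$. Here $\pi_j=|g_j|/\rho$ for a subgradient $g$.*
2. *The loss is the Subset loss with $\mu$-Lipschitz $\ell_b$, and $\rho=\mu$. Here $\mathcal J$ consists of the first maximizing label if the loss is positive, and is empty otherwise.*
3. *The loss is the Hamming, Ranking or Decomposable loss with $\mu$-Lipschitz $\ell_b$, and $\rho=\mu$, $2\mu$ or $c\mu$ respectively.*

*In these cases $\sum_jp_j(f)\le1$ and $c_{\rm eff}(f)\le c$.*

For the Subset loss we always use the certificate in case 2.

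**Lemma 1 (Localized vector contraction).** *Let Assumption 2 hold. Define $\theta_j$ and $\beta$ in one of two ways, with $\theta_j(0)$ given by continuity.*

*(a) For fixed representations, choose any $\nu\in(0,1]^c$ and put*
$$\theta_j(p)=B_j\min\Big\{1,\sqrt{\frac{\log(e/(\nu_jp))}{np}}\Big\},\qquad\beta=\sum_j\nu_jB_j.$$

*(b) For learned representations, put $\kappa_j=B+\sqrt n\,\tilde{\mathfrak R}_n(\mathcal F_j)$ and*
$$\theta_j(p)=\min\Big\{B,\frac{\kappa_j\log^2(ejn)}{\sqrt{np}}\Big\},\qquad\beta=B.$$

*Fix $n$ examples and arbitrary maps $\epsilon\mapsto f^\epsilon\in\mathcal F$ and $\epsilon\mapsto p^\epsilon\in[0,1]^c$. Let $\tilde p_j^\epsilon=\frac1n\sum_{i:\epsilon_i=1}\pi_j(f^\epsilon(x_i),y_i)$. Then*
$$\mathbb E\,\frac1n\sum_i\epsilon_i\ell(f^\epsilon(x_i),y_i)\le C\rho\,\mathbb E\sum_j(p_j^\epsilon+\tilde p_j^\epsilon)\,\theta_j(p_j^\epsilon)+\frac{C\rho\beta}{\sqrt n}.$$

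*Proof Sketch.* We reveal $f^\epsilon$ at finer and finer scales, and couple its laws given $\epsilon_i=1$ and $\epsilon_i=-1$ along this process. The certificate is used only on the side $\epsilon_i=1$. Labels of low activity are charged directly, and each other label is resolved at a speed adapted to its activity.

Only examples with $\epsilon_i=1$ enter $\tilde p^\epsilon$. After symmetrization these are test examples, which is why population activities suffice in our main result.

**Theorem 1.** *Let $\mathcal F$ satisfy (1), let Assumptions 1 and 2 hold, and fix $\nu\in(0,1]^c$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R(f)\le\hat R_D(f)+C\rho\sum_jB_j\min\Big\{p_j(f),\sqrt{\frac{p_j(f)}n\log\frac e{\nu_jp_j(f)}}\Big\}+\frac{C\rho\sum_j\nu_jB_j}{\sqrt n}+M\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*Proof Sketch.* Apply Lemma 1 to a predictor that nearly maximizes the gap minus the activity term. Then use McDiarmid's inequality.

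With $\nu_j=j^{-2}$ we have $\sum_j\nu_jB_j\le2\max_jB_j$, and $c$ does not appear in the bound. Two other choices give the following.

**Corollary 1.** *Assume the setting of Theorem 1.*

*(a) For every $q\in(0,1]^c$,*
$$\mathbb E\sup_{f:\ p_j(f)\le q_j\ \forall j}\big(R(f)-\hat R_D(f)\big)\le C\rho\,\Gamma_n(q),\qquad\Gamma_n(q)=\sum_jB_j\min\Big\{q_j,\sqrt{\frac{q_j\log(e/q_j)}n}\Big\}.$$

*(b) If all $B_j=B$, then with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R(f)\le\hat R_D(f)+C\rho B\sqrt{\frac{(1+c_{\rm eff}(f))\log(2c)}n}+M\sqrt{\frac{\log(1/\delta)}{2n}}.$$

Both rates are attained, including their logarithms.

**Theorem 2.** *Fix $c$, the constants $\Lambda_j,A_j$, and $0\le\vartheta\le\min_jB_j/2$. Take the full class in (1) and the Subset loss with $\ell_b(t)=(\vartheta-t)_+$, so that $\rho=1$.*

*(a) For every $q\in(0,1]^c$ with $\sum_jq_j\le1$, there are representations and a distribution such that, for all $n$,*
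$$\mathbb E\sup_{f:\ p_j(f)\le q_j\ \forall j}\big(R(f)-\hat R_D(f)\big)\ge\Gamma_n(q)/C.$$

*(b) If all $B_j=B$, then for every $s\in[c]$ there are representations and a distribution such that, for all $n$,*
$$\mathbb E\sup_{f:\ c_{\rm eff}(f)\le s}\big(R(f)-\hat R_D(f)\big)\ge\frac BC\min\Big\{1,\sqrt{\frac{s\log(2c)}n}\Big\}.$$

*Proof Sketch.* Give each label its own independent partition of the input space. Let the predictor err on the cells that the sample visits least.

**Remark 1.** Take $c=n$, $q_j=1/c$, $B_j=2$ and the hinge loss. The expected uniform gap is then at least an absolute constant, and the gap never exceeds $3$. So it is bounded away from zero with probability bounded away from zero. This contradicts Theorem 1 of Zhang and Zhang [2024], whose bound tends to zero here. The error is in their display (9), which evaluates $\sup_{\|w_j\|\le\Lambda}\sum_j\langle w_j,v_j\rangle$ as $\Lambda\|\sum_jv_j\|$. Its value is $\Lambda\sum_j\|v_j\|$. Corollary 1(b) proves the rate they sought for all predictors with bounded $c_{\rm eff}$, and reduces their factor $\sqrt{\log(nc)}\log n$ to $\sqrt{\log(2c)}$.

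**Remark 2.** Let $B_j=B$, and let $(q_j)$ be an infinite positive sequence of sum at most one. Then
$$\sup_{n,c}\sqrt n\,\Gamma_n(q_1,\dots,q_c)=B\sum_j\sqrt{q_j\log(e/q_j)}.$$
So this profile guarantees the rate $n^{-1/2}$ for the Subset loss, uniformly in $c$, if and only if the series converges. For a power law $q_j\propto j^{-\alpha}$, splitting $\Gamma_n$ at $j\approx(n/\log n)^{1/\alpha}$ gives the following orders, with constants depending on $\alpha$.

| Decay | Worst-case gap over all $c$ |
|---|---|
| $\alpha>2$ | $B\,n^{-1/2}$ |
| $\alpha=2$ | $B\,n^{-1/2}\log^{3/2}n$ |
| $1<\alpha<2$ | $B\,(\log n/n)^{1-1/\alpha}$ |

In all three cases, a bound of order $\sqrt{c\log c/n}$ is vacuous once $c\ge n$.

The second part of Lemma 1 covers representations trained on the same sample.

**Theorem 3.** *In the setting of learned representations, let Assumptions 1 and 2 hold, and put $\kappa_j=B+\sqrt n\,\tilde{\mathfrak R}_n(\mathcal F_j)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
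$$R(f)\le\hat R_D(f)+C\rho\sum_j\min\Big\{Bp_j(f),\ \kappa_j\log^2(ejn)\sqrt{\frac{p_j(f)}n}\Big\}+\frac{C\rho B}{\sqrt n}+M\sqrt{\frac{\log(1/\delta)}{2n}}.$$

Activities depend on $P$, like the variance in Bernstein's inequality. For the hinge Subset loss they can be replaced by empirical quantities. The explicit polynomial dependency on $c$ then appears only in a term of order $1/n$.

**Corollary 2.** *Let $\mathcal F$ satisfy (1) with all $B_j=B$, and use the hinge Subset loss. Fix $\gamma>0$, and let $\hat m_j(f)$ be the fraction of training examples with $y_jf_j(x)<1+\gamma$. With probability at least $1-2\delta$, every $f\in\mathcal F$ satisfies*
$$R(f)\le\hat R_D(f)+CB\Big(1+\sum_j\sqrt{\hat m_j(f)}\Big)\sqrt{\frac{\log(2c)}n}+\frac{CcB(1+B/\gamma)\log(ecn/\delta)}n+(1+B)\sqrt{\frac{\log(1/\delta)}{2n}}.$$

## 5 Generalization Bounds for Typical LSRL Methods

In this section the inputs are Euclidean vectors with $\|x\|\le r$, and Assumptions 1 and 2 hold.

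### 5.1 $k$-Means Clustering-Based LSRL

LIFT with linear classifiers has $f_j(x)=\sum_{k=1}^Kw_{jk}\|x-v_{jk}\|$, where $\|w_j\|_2\le\Lambda$ and the centers satisfy $\|v_{jk}\|\le r$. Although the centers are learned, the sharper theory for fixed representations applies.

**Theorem 4.** *For this class, Theorem 1 and Corollaries 1 and 2 hold with $B_j=4\sqrt K\Lambda r$, uniformly over both weights and centers.*

### 5.2 Lasso-Based LSRL

The LLSF class has $f_j(x)=\langle w_j,x\rangle$ with $\|w_j\|_1\le\Lambda$, together with a constraint linking correlated labels. Since $\|w_j\|_2\le\|w_j\|_1$, it satisfies (1). Theorem 1 and both corollaries therefore hold with $B_j=\Lambda r$.

### 5.3 DNN-Based LSRL

CLIF has
$$f_j(x)=\sigma_{\rm sig}\big(w_j^\top\sigma_{\rm ReLU}(W_5[\sigma_{\rm ReLU}(W_4x)\odot s_j])\big).$$
The gate $s_j$ is produced by a network on the label graph. It has entries in $[0,1]$ and does not depend on $x$.

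**Theorem 5.** *If $\|w_j\|\le\Lambda$ and the Frobenius norms of $W_4,W_5$ are at most $b$, then Theorem 3 holds for this class with $B=1$ and $\kappa_j\le1+\Lambda b^2r$.*

**Remark 3.** This covers end-to-end training. The constants do not depend on the widths, the label graph, or the weights of the graph network.

## 6 Discussion

Separate norm constraints do not by themselves make labels free. For the Subset loss, Theorems 1 and 2 show that the cost of a label is governed by how often it determines the loss. A long tail of labels is harmless when its total activity is small.

The results have three limits.

- The lower bounds concern the Subset loss, in the worst case over distributions and representations. Other losses can be easier. For the Hamming loss, inequality (8) below should be applied to each label separately and averaged, which gives $O(\max_jB_j/\sqrt n)$.
- If a loss has only large certificates, our bound can be weaker than that of Foster and Rakhlin [2019].
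- We do not claim that the logarithms in Theorem 3 are optimal.

## 7 Conclusion

We replaced the number of labels in generalization bounds for LSRL by the label activities of the predictor. For fixed representations and the Subset loss, the resulting worst-case rate is exact for every profile of mass at most one. We leave open the right logarithmic factors for learned deep representations.

## A Appendix

### A.1 Appendix Outline

Section A.2 proves four auxiliary lemmas. Section A.3 proves the results of Section 4, and Section A.4 proves those of Section 5.

### A.2 Preliminaries

An *observation sequence* consists of finitely valued random variables $Z_1,\dots,Z_N$, jointly distributed with $\epsilon$. We use the following notation.

- $Z_{N+1}=\epsilon$ and $\omega=(Z_1,\dots,Z_{N+1})$.
- $\mathcal G_k=\sigma(Z_1,\dots,Z_k)$, with $\mathcal G_0$ trivial, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal G_k]$.
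- $I_k$ is the mutual information between $\epsilon$ and $(Z_1,\dots,Z_k)$. In particular $I_{N+1}=n\log2$.
- $\omega^{(k)}$ is a copy of $\omega$ that is conditionally independent of it given $\mathcal G_k$.

#### A.2.1 One-sided chaining

**Lemma 2.** *Suppose that $h_i(\omega)-h_i(\omega')\le r_i(\omega)+F_i(\omega,\omega')$ for all $i,\omega,\omega'$, where $r_i,F_i\ge0$. Put*
$$\Delta_k^2=\sum_i\mathbb E\big[\mathbf 1_{\{\epsilon_i=1\}}F_i(\omega,\omega^{(k)})^2\big],$$
*where $\epsilon$ is the sign vector of $\omega$. Then*
$$\sum_i\mathbb E[\epsilon_ih_i]\le\sum_i\mathbb E[\mathbf 1_{\{\epsilon_i=1\}}r_i]+6\sum_{k=0}^N\sqrt{I_{k+1}}\,\Delta_k.$$

*Proof.* Fix $i$. Let $\mathbb P^\pm$ be the law of $\omega$ given $\epsilon_i=\pm1$, and let $m_k=\mathbb E_k\epsilon_i$. A subscript $v$ denotes conditioning on an atom $v$.

**Step 1: The coupling.** We generate $\omega^\pm\sim\mathbb P^\pm$ one coordinate at a time, starting in the state *joined*. Suppose the paths are joined at an atom $v$ of $\mathcal G_k$. Let $a,b$ be the laws of $Z_{k+1}$ under $\mathbb P_v^+,\mathbb P_v^-$. Put $o=\min(a,b)$ and $|o|=\sum_zo(z)$.

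- With probability $|o|\,o(z)$, both paths move to $z$ and remain joined.
- With probability $a(z)b(z')-o(z)o(z')$, they move to $z,z'$ and become *split*, even if $z=z'$.

The two marginals are $a$ and $b$. Split paths continue independently under their own conditional laws. The paths split at the latest when $k=N$, because $a$ and $b$ then have disjoint supports.

Put $\gamma^+=1-o/a$ and $\gamma^-=1-o/b$ on the respective supports. Then
$$a(z)b(z')-o(z)o(z')\le a(z)b(z')\big(\gamma^+(z)+\gamma^-(z')\big).$$
Let $\mu(v)$ be the probability of being joined at $v$. The part of the coupling that splits at $v$ is dominated by $(\gamma^++\gamma^-)\,\mu(v)\,\mathbb P_v^+\otimes\mathbb P_v^-$.

**Step 2: Two estimates.** Assume $\mu(v)>0$ and put $\alpha=\mathbb P_v(\epsilon_i=1)$. We have
$$\mu(v)\le\min\{\mathbb P^+(v),\mathbb P^-(v)\}=2\min\{\alpha,1-\alpha\}\,\mathbb P(v).$$
Hence $\mu(v)\le\mathbb P(v)$ and
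$$\mu(v)\,\mathbb P_v^+\otimes\mathbb P_v^-\le4\,\mathbb P(v)\,(\mathbf 1_{\{\epsilon_i=1\}}\mathbb P_v)\otimes\mathbb P_v.\tag{3}$$

Next, the second moment of $\gamma^++\gamma^-$ under $a\otimes b$ is at most $2\chi$, where $\chi=\sum_z(a-b)^2/\max(a,b)$. We claim that
$$\chi\le8\,\mathbb E_vm_{k+1}^2.\tag{4}$$
If $|m_k|>1/2$ on $v$, this follows from $\chi\le2$ and Jensen's inequality. Otherwise $\alpha(1-\alpha)\ge3/16$, and Bayes' rule gives
$$\mathbb E_vm_{k+1}^2\ge\mathbb E_v(m_{k+1}-m_k)^2=4\alpha^2(1-\alpha)^2\sum_z\frac{(a-b)^2}{\alpha a+(1-\alpha)b}\ge\frac9{64}\chi.$$

**Step 3: Summation.** We have $\mathbb E[\epsilon_ih_i]=\frac12\mathbb E[h_i(\omega^+)-h_i(\omega^-)]$. Decompose by the splitting time, and use Cauchy–Schwarz with (3) and (4):
$$\mathbb E[\epsilon_ih_i]\le\mathbb E[\mathbf 1_{\{\epsilon_i=1\}}r_i]+4\sum_{k=0}^N\big(\mathbb Em_{k+1}^2\big)^{1/2}\big(\mathbb E[\mathbf 1_{\{\epsilon_i=1\}}F_i(\omega,\omega^{(k)})^2]\big)^{1/2}.$$
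By Pinsker's inequality and the independence of the signs,
$$\sum_i\mathbb E(\mathbb E_k\epsilon_i)^2\le2\sum_iI(\epsilon_i;Z_1,\dots,Z_k)\le2I_k.$$
Summing over $i$ and applying Cauchy–Schwarz proves the lemma. ∎

#### A.2.2 A multiscale decomposition

Call a random vector $X$ *$\Sigma$-subgaussian* if $\mathbb Ee^{\langle a,X\rangle}\le e^{\langle a,\Sigma a\rangle/2}$ for all $a$. This implies $\mathbb EXX^\top\preceq\Sigma$. The next lemma uses a decrement argument in the spirit of Austin [2018].

**Lemma 3.** *Let $Q$ be a probability measure on a finite set, let $V$ map that set into $\mathbb R^d$, and write $QV$ for its mean. There is a finite mixture $Q=\sum_z\lambda_zQ_z$ such that $V-Q_zV$ is $\mathrm{Id}$-subgaussian under each $Q_z$, and*
$$\sum_z\lambda_z\mathrm{KL}(Q_z\|Q)\le\frac12\sum_z\lambda_z\|Q_zV-QV\|^2.$$

*Proof.* Let $\Psi(Q)=H(Q)+\frac12\|QV\|^2$, where $H$ is entropy. Every finite mixture representing $Q$ satisfies
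$$\sum_z\lambda_z\Psi(Q_z)-\Psi(Q)=\sum_z\lambda_z\Big[\frac12\|Q_zV-QV\|^2-\mathrm{KL}(Q_z\|Q)\Big].\tag{5}$$
Choose a mixture with positive weights that maximizes (5). It exists because the graph of $\Psi$ is a compact finite-dimensional set, so its convex hull is compact. Comparison with the trivial mixture gives the stated inequality.

Fix $z$ and $Q'\ll Q_z$. For small $\eta>0$, write $Q_z=\eta Q'+(1-\eta)Q''$. Then $\mathrm{KL}(Q''\|Q_z)=O(\eta^2)$. Splitting $Q_z$ in this way cannot increase the objective. Apply (5) to $Q_z$, divide by $\eta$, and let $\eta\to0$ to get
$$\tfrac12\|Q'V-Q_zV\|^2\le\mathrm{KL}(Q'\|Q_z).$$
For $Q'\propto e^{\langle a,V\rangle}Q_z$, this yields
$$\log Q_ze^{\langle a,V-Q_zV\rangle}=\langle a,Q'V-Q_zV\rangle-\mathrm{KL}(Q'\|Q_z)\le\|a\|^2/2.\qquad∎$$

**Lemma 4.** *Let $W=W(\epsilon)$ take values in the unit ball of a Hilbert space, with $W\not\equiv0$. There is an observation sequence such that:*

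*(a) $\sum_{k=0}^N4^{-k}I_{k+1}\le C\,\mathbb E\|W\|^2$.*

*(b) For every fixed $a$ with $\|a\|\le1$, the variable*
$$S(a)=\sum_{k=0}^N4^k\,\mathbb E\big[\langle a,W(\omega)-W(\omega^{(k)})\rangle^2\,\big|\,\omega\big]$$
*satisfies $\mathbb Ee^{S(a)/C}\le2$.*

*Proof.* Work in the finite-dimensional span of the values of $W$, and project $a$ onto it. Choose $N\ge1$ with $4^{-N}n\le\mathbb E\|W\|^2$.

**Step 1: Construction.** Start with the matrices $U_{-1}=U_0=V_0=0$. For $k=1,\dots,N$, on each atom of $\mathcal G_{k-1}$, apply Lemma 3 to the conditional law of $\epsilon$ and the map $2^k(\mathrm{Id}+U_{k-1})^{1/2}W$. Let $Z_k$ be the mixture index. Put
$$W_k=\mathbb E_kW,\qquad X_k=2^k(W_k-W_{k-1}),\qquad V_k=\mathbb E_{k-1}X_kX_k^\top,\qquad U_k=4U_{k-1}+V_k.$$
Note that $U_k$ is $\mathcal G_{k-1}$-measurable.

Given $\mathcal G_k$, the vector $2^k(W-W_k)$ is $(\mathrm{Id}+U_{k-1})^{-1}$-subgaussian. For $k=0$ this is Hoeffding's lemma. By Jensen's inequality, $X_k$ is then $4(\mathrm{Id}+U_{k-2})^{-1}$-subgaussian given $\mathcal G_{k-1}$. In particular $V_k\preceq4\,\mathrm{Id}$, so
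$$\mathrm{Id}+U_k=\mathrm{Id}+16U_{k-2}+4V_{k-1}+V_k\preceq21(\mathrm{Id}+U_{k-2}).$$
Consequently,
$$X_k\text{ is }84(\mathrm{Id}+U_k)^{-1}\text{-subgaussian given }\mathcal G_{k-1},\qquad V_k\preceq U_k.\tag{6}$$

**Step 2: Proof of (a).** Let $\Pi_k$ be the spectral projection of $U_k$ for $(1,\infty)$. Then $\mathrm{Id}+U_{k-1}\preceq2\,\mathrm{Id}+\Pi_k(\mathrm{Id}+U_k)$. Lemma 3 and (6) give
$$I_k-I_{k-1}\le\tfrac12\mathbb E\operatorname{tr}\big((\mathrm{Id}+U_{k-1})V_k\big)\le\mathbb E[\operatorname{tr}V_k+42\operatorname{tr}\Pi_k].$$
The matrices $\Sigma_k=4^{-k}U_k=\sum_{l\le k}4^{-l}V_l$ increase with $k$, and
$$\mathbb E\operatorname{tr}\Sigma_N=\mathbb E\|W_N-W_0\|^2\le\mathbb E\|W\|^2.$$
Moreover, $\operatorname{tr}\Pi_k$ is at most the number of eigenvalues of $\Sigma_N$ above $4^{-k}$. Thus $\sum_k4^{-k}\operatorname{tr}\Pi_k\le\frac43\operatorname{tr}\Sigma_N$, and
$$\sum_{k=1}^N4^{-k}(I_k-I_{k-1})\le57\,\mathbb E\|W\|^2.$$
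Summing geometric series bounds the terms $k<N$ in (a). The choice of $N$ bounds the last term.

**Step 3: A pathwise bound.** Put $Y_k=\langle a,X_k\rangle$ and $b_k=(\mathbb E_{k-1}Y_k^4)^{1/2}$. We show that $\sum_kb_k\le C$ on every path.

Condition on $\mathcal G_{k-1}$. For $l\in\mathbb Z$, let $a_l$ be the projection of $a$ onto the spectral subspace of $U_k$ for $[2^l,2^{l+1})$, and let $\xi_l=\langle a_l,X_k\rangle$. The kernel of $U_k$ contributes nothing, since $V_k\preceq U_k$. By (6):

- for $l\ge0$, we have $\|\xi_l\|_4\le C2^{-l/2}\|a_l\|$;
- for $l<0$, we have $\mathbb E\xi_l^4\le(\mathbb E\xi_l^2\,\mathbb E\xi_l^6)^{1/2}\le C2^{l/2}\|a_l\|^4$.

In both cases $\|\xi_l\|_4\le C2^{-|l|/8}\|a_l\|$. The triangle and Cauchy–Schwarz inequalities give $b_k\le C\sum_l2^{-|l|/8}\|a_l\|^2$.

The function $g(t)=t^{1/8}/(1+t^{1/8})$ satisfies $g(4t)-g(t)\ge C^{-1}\min\{t,1/t\}^{1/8}$. Hence
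$$b_k\le C\big\langle a,\big(g(4U_k)-g(U_k)\big)a\big\rangle.$$
Also $g$ is operator monotone, by the Löwner–Heinz theorem and because inversion reverses the matrix order. Since $4U_k\preceq U_{k+1}$ and $0\le g\le1$, the sum over $k$ telescopes to at most $C$.

**Step 4: Proof of (b).** Put $e_k=2^k\langle a,W-W_k\rangle$. Then
$$S(a)=\sum_{k=0}^Ne_k^2+\sum_{k=0}^N\tau_k,\qquad\tau_k=\mathbb E_ke_k^2.$$
Set $Y_{N+1}=2e_N$, which is $4$-subgaussian given $\mathcal G_N$, and define $b_{N+1}$ as before. Then $\sum_{k\le N+1}b_k\le C_0$ for an absolute constant $C_0$. Since $e_k=\sum_{l=k+1}^{N+1}2^{k-l}Y_l$, Jensen's inequality gives
$$\sum_{k\ge m}e_k^2\le\sum_{l>m}Y_l^2\qquad(0\le m\le N).\tag{7}$$

For a sufficiently small absolute $\lambda>0$, subgaussianity gives $\mathbb E_{k-1}e^{2\lambda Y_k^2}\le4$. Therefore
$$\mathbb E_{k-1}e^{\lambda Y_k^2}\le1+\lambda\,\mathbb E_{k-1}\big[Y_k^2e^{\lambda Y_k^2}\big]\le e^{2\lambda b_k}.$$
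So $\exp\sum_{l\le k}(\lambda Y_l^2-2\lambda b_l)$ is a supermartingale. By (7), $\mathbb E\exp(\lambda\sum_ke_k^2)\le e^{2\lambda C_0}$, which is at most $2$ for small $\lambda$.

Inequality (7) also gives $\mathbb E_m\sum_{k\ge m}\tau_k\le C_0$. Conditioning successively, from the largest index down, we obtain for every integer $s\ge1$
$$\mathbb E\Big(\sum_k\tau_k\Big)^s\le s!\,\mathbb E\sum_{k_1\le\dots\le k_s}\tau_{k_1}\cdots\tau_{k_s}\le s!\,C_0^s.$$
Thus $\mathbb E\exp(\sum_k\tau_k/(2C_0))\le2$. Cauchy–Schwarz combines the two exponential estimates. ∎

#### A.2.3 An occupancy estimate

**Lemma 5.** *Throw $n$ balls independently and uniformly into $d\ge2$ bins, and perform this experiment $m\ge1$ times independently. The smallest of the $dm$ counts, $N_{\min}$, satisfies*
$$\frac1d-\frac{\mathbb EN_{\min}}n\ge\frac1C\min\Big\{\frac1d,\sqrt{\frac{\log(dm)}{dn}}\Big\}.$$

*Proof.* If $n<d$, then $N_{\min}=0$. Otherwise put $\lambda=n/d$ and $s=\min\{\lfloor\lambda\rfloor,\lceil\log_{80}(dm)\rceil\}$. Split the balls into $s$ blocks, each of size at least $\lfloor n/s\rfloor$.

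For one bin and one block, let $X$ be the expected count minus the actual count. Its variance satisfies $\sigma^2\ge\max\{1/2,\lambda/(4s)\}$, and $\mathbb EX^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb EX_+=\frac12\mathbb E|X|\ge\sigma/(2\sqrt5)$. By the Paley–Zygmund inequality, $X\ge\sigma/(4\sqrt5)$ with probability at least $1/80$.

The blocks are independent. So a given bin has count at most $\lambda-\sqrt{s\lambda}/18$ with probability at least $80^{-s}\ge1/(80dm)$. Multinomial counts are negatively associated [Joag-Dev and Proschan, 1983], so the probability that all counts exceed this level is at most the product of the individual probabilities, and hence at most $e^{-1/80}$. Since $N_{\min}\le\lambda$ always, we get $\lambda-\mathbb EN_{\min}\ge\sqrt{s\lambda}/C$. Finally, $s\ge\min\{\lambda,\log(dm)\}/C$. ∎

### A.3 General Bounds for LSRL

#### A.3.1 Proof of Proposition 1

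In case 1, $\|g\|_1\le\rho$ and $\ell(u,y)-\ell(u',y)\le\sum_j|g_j||u_j-u'_j|$. Take $\mathcal J=\{j\}$ with probability $|g_j|/\rho$, and $\mathcal J=\emptyset$ otherwise.

In case 2, let $j$ maximize at $u$. The loss difference is at most $\ell_b(y_ju_j)-\ell_b(y_ju'_j)\le\mu|u_j-u'_j|$. If the loss at $u$ is zero, the difference is nonpositive.

In case 3, use a uniformly random label for the Hamming and Decomposable losses. For the Ranking loss, choose the relevant or the irrelevant set by a fair coin, and then a uniform label in it. The triangle inequality gives (2).

The last claim follows from $\sum_j\pi_j=\mathbb E|\mathcal J|$ and Cauchy–Schwarz. ∎

#### A.3.2 Proof of Lemma 1

Normalize $\rho=1$. We omit the superscript $\epsilon$ and use primes for values at $\omega'$. Put $h_i=\ell(f(x_i),y_i)$ and $\pi_{ij}=\pi_j(f(x_i),y_i)$, and let
$$T=\mathbb E\sum_jp_j\theta_j(p_j),\qquad\tilde T=\mathbb E\sum_j\tilde p_j\theta_j(p_j).$$
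In part (b), set $B_j=B$. Call $j$ *rare* at $\omega$ if $\theta_j(p_j)=B_j$, and *frequent* otherwise.

For any $\eta\ge0$, inequality (2) and Jensen's inequality show that the hypothesis of Lemma 2 holds with
$$r_i=\eta+2\sum_{j\text{ rare}}\pi_{ij}B_j,\qquad F_i^2=\sum_{j\text{ frequent}}\pi_{ij}\big(|f_j(x_i)-f'_j(x_i)|-\eta\big)_+^2.$$
Here the weights and the division of the labels depend only on $\omega$. After division by $n$, the $r_i$ contribute at most $\eta+2\tilde T$. It remains to bound $\frac1n\sum_k\sqrt{I_{k+1}}\Delta_k$.

**Part (a).** Take $\eta=0$. If no label is ever frequent, we are done. For frequent $j$, let $L_j=\log(e/(\nu_jp_j))$ and choose $t_j\in\mathbb Z$ with
$$2^{t_j}\le(p_jL_j)^{-1/2}<2^{t_j+1}.$$

We encode the predictor and these scales in one vector $W\in\bigoplus_{j\in[c],\,t\in\mathbb Z}(H_j\oplus\mathbb R)$. For frequent $j$, its block $(j,t_j)$ is
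$$\sqrt{B_j2^{-t_j}}\,(w_j/\Lambda_j,\,1),$$
and all other blocks are zero. Then
$$\mathbb E\|W\|^2\le4\,\mathbb E\sum_{j\text{ frequent}}B_j\sqrt{p_jL_j}\le4\sqrt n\,T.$$

Let $a_{ijt}$ and $b_{jt}$ be supported on block $(j,t)$, with values $(z_j(x_i)/A_j,0)$ and $(0,1)$. If $j$ is frequent at $\omega$ and $t=t_j(\omega)$, then
$$|f_j(x_i)-f'_j(x_i)|\le\sqrt{B_j2^t}\,\big(|\langle a_{ijt},W-W'\rangle|+|\langle b_{jt},W-W'\rangle|\big).$$
Indeed, this is an equality if $W'$ also uses block $(j,t)$. Otherwise the right side equals $|f_j(x_i)|+B_j$.

Let $\sigma=\max_\epsilon\|W\|$, and apply Lemma 4 to $W/\sigma$. We obtain
$$\sum_k4^{-k}I_{k+1}\le C\sigma^{-2}\sqrt n\,T$$
and
$$\sum_k4^k\Delta_k^2\le2\sigma^2\sum_i\mathbb E\Big[\mathbf 1_{\{\epsilon_i=1\}}\sum_{j\text{ frequent}}\pi_{ij}B_j2^{t_j}\big(S(a_{ijt_j})+S(b_{jt_j})\big)\Big].$$

The indices $t_j$ are random, so we pay for their choice. Put $\zeta_{jt}=\nu_j\min\{1,4^{-t}\}$. Then $\sum_t2^t\zeta_{jt}=3\nu_j$. Also $\log(1/\zeta_{jt_j})\le L_j$, since $4^{t_j}\le1/p_j$. The inequality $x\le\log(1/\zeta)+\zeta e^x$ gives
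$$2^{t_j}S(a_{ijt_j})\le C2^{t_j}L_j+C\sum_t2^t\zeta_{jt}\,e^{S(a_{ijt})/C},$$
and likewise for $b_{jt_j}$. Now use Lemma 4(b), $\pi_{ij}\le1$ and $B_j2^{t_j}L_j\le\sqrt n\,\theta_j(p_j)$:
$$\sum_k4^k\Delta_k^2\le C\sigma^2n\big(\sqrt n\,\tilde T+\beta\big).$$
By Cauchy–Schwarz,
$$\frac1n\sum_k\sqrt{I_{k+1}}\,\Delta_k\le C\sqrt{T(\tilde T+\beta/\sqrt n)}\le C\big(T+\tilde T+\beta/\sqrt n\big).$$

**Part (b).** Normalize $B=1$. Let $m=\lceil\log_2\sqrt n\rceil$ and $\eta=2^{1-m}$.

We first bound covering numbers, following Srebro et al. [2010]. A $[-1,1]$-valued class on $n$ points, with fat-shattering dimension $d$ at margin $\varepsilon/4$, has a sup-norm $\varepsilon$-cover of log-size at most $C(1+d)\log^2(2n/\varepsilon)$ for $0<\varepsilon\le1$ [Anthony and Bartlett, 1999, Theorem 12.8]. If $d\ge1$, repeat each shattered point at least $\lfloor n/d\rfloor$ times. Khintchine's inequality then gives $n\tilde{\mathfrak R}_n(\mathcal F_j)\ge\varepsilon\sqrt{dn}/8$. So for $1\le s\le m$, the class $\mathcal F_j$ has a $2^{-s}$-cover $\mathcal C_{js}$ on the sample with
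$$\log|\mathcal C_{js}|\le C4^s\kappa_j^2\log^2(en).$$

For frequent $j$, put $\lambda_j=\kappa_j\log(ejn)/\sqrt{p_j}\ge1$, and choose an integer $t_j\ge0$ with $4^{t_j}\le\lambda_j<4^{t_j+1}$. Let $N=\lceil\log_2n\rceil$. For $1\le k\le N$, let $Z_k$ be the set of triples $(j,s,g)$ in which

- $j$ is frequent and $t_j<k$,
- $s=\min\{k-t_j,m\}$, and
- $g$ is the first element of $\mathcal C_{js}$ within $2^{-s}$ of $f_j$ on the sample.

If $\omega,\omega'$ lie in the same atom of $\mathcal G_k$, then $|f_j(x_i)-f'_j(x_i)|\le\eta+2^{1+t_j-k}$ for every $j$ frequent at $\omega$. For $k\le t_j$ this follows from boundedness alone. Hence
$$\Delta_k^2\le4^{1-k}n\,\mathbb E\sum_{j\text{ frequent}}\tilde p_j\lambda_j.$$

To bound the information, give the triple $(j,s,g)$ the weight $\zeta=(n^2j^2|\mathcal C_{js}|)^{-1}$. All weights sum to at most $2/n$. Compare the law of $Z_k$ with the distribution on sets of triples that is proportional to the product of their weights. Gibbs' inequality gives
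$$H(Z_k)\le\mathbb E\sum_{(j,s,g)\in Z_k}\log\frac1\zeta+\frac2n\le C4^k\,\mathbb E\sum_{j\text{ frequent}}p_j\lambda_j+\frac2n.$$
It follows that
$$I_{k+1}\le C4^k\Big(\mathbb E\sum_{j\text{ frequent}}p_j\lambda_j+\frac1n\Big)\qquad(0\le k\le N),$$
where the case $k=N$ uses $4^N\ge n^2$. Finally, $(N+1)\lambda_j/\sqrt n\le C\theta_j(p_j)$ for frequent $j$. Therefore
$$\frac1n\sum_k\sqrt{I_{k+1}}\,\Delta_k\le C\big(T+\tilde T+1/\sqrt n\big).\qquad∎$$

#### A.3.3 Proofs of Theorems 1 and 3

Let $\hat f$ be any measurable rule mapping datasets into $\mathcal F$. Draw $2n$ i.i.d. examples $\xi_{i,\pm1}$, independently of $\epsilon$. Train on $(\xi_{i,-\epsilon_i})_i$, call the output $f^\epsilon$, and set $p^\epsilon=p(f^\epsilon)$. The examples $(\xi_{i,\epsilon_i})_i$ form an independent test set. Writing $\ell(f;\xi)$ for the loss on an example,
$$\mathbb E[R(\hat f)-\hat R_D(\hat f)]=\mathbb E\frac1n\sum_i\epsilon_i\,\ell(f^\epsilon;\xi_{i,1})+\mathbb E\frac1n\sum_i(-\epsilon_i)\,\ell(f^\epsilon;\xi_{i,-1}).$$

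Condition on the $2n$ examples and apply Lemma 1 to both terms, using the signs $-\epsilon$ in the second. The two resulting quantities $\tilde p_j$ add up to the average of $\pi_j$ over the test set. Given the training set, this average has mean $p_j(\hat f)$. Hence
$$\mathbb E[R(\hat f)-\hat R_D(\hat f)]\le C\rho\,\mathbb E\sum_jp_j(\hat f)\,\theta_j(p_j(\hat f))+\frac{C\rho\beta}{\sqrt n}.$$
The rule was arbitrary, so taking near-maximizers gives
$$\mathbb E\sup_{f\in\mathcal F}\Big[R(f)-\hat R_D(f)-C\rho\sum_jp_j(f)\,\theta_j(p_j(f))\Big]\le\frac{C\rho\beta}{\sqrt n}.\tag{8}$$
The subtracted sum does not depend on $D$. Replacing one example therefore changes the supremum by at most $M/n$, and McDiarmid's inequality proves both theorems. ∎

#### A.3.4 Proof of Corollary 1

The function $p\mapsto p\log(e/(\nu_jp))$ is nondecreasing on $[0,1]$.

For (a), use (8) with $\nu=q$. We have $\log(e/q_j^2)\le2\log(e/q_j)$ and $\beta/\sqrt n\le\Gamma_n(q)$.

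For (b), use Theorem 1 with $\nu_j=1/c$, so that $\beta=B$. Considering $p\ge c^{-2}$ and $p<c^{-2}$ separately gives
$$\sqrt{p\log(ec/p)}\le(\sqrt p+1/c)\sqrt{\log(ec^3)}.$$
Sum this over the labels. ∎

#### A.3.5 Proof of Theorem 2

**Step 1: Construction.** Choose disjoint groups $G$ of labels, where the labels in $G$ have a common value $B_j=B_G$. Choose integers $d_G\ge2$ with $\sum_G1/d_G\le1/2$.

The input has independent coordinates $x^j$, with $x^j$ uniform on $[d_G]$ for $j\in G$. Set $x^j=1$ for ungrouped labels, and let every $y_j=1$. With $e_t$ the standard basis vectors, put
$$z_j(x)=\frac{A_j}{\sqrt2}\,(1,e_{x^j}).$$
Since $\vartheta\le B_j/2$, the $j$-th component can be the constant $\vartheta$ or any function $\vartheta-\frac{B_j}2\mathbf 1_{\{x^j=t\}}$.

In each group, select the pair $(j,t)$ for which the event $E_G=\{x^j=t\}$ occurs least often in the sample, breaking ties by index. Use the corresponding component for that label, and the constant $\vartheta$ for all unselected labels. The resulting predictor $\hat f$ has loss $\max_G\frac{B_G}2\mathbf 1_{E_G}$. The selected label of $G$ has activity at most $1/d_G$, and all other activities are zero.

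**Step 2: The gap.** Let $\Phi(u)=\mathbb E\max_G\frac{B_G}2\xi_G$, where the $\xi_G$ are independent Bernoulli variables with means $u_G$. Then $R(\hat f)=\Phi(u)$ with $u_G=1/d_G$.

The choice of $E_G$ uses only the coordinates in $G$ and is symmetric in the examples. So for each $i$, the events $\{x_i\in E_G\}$ are independent across groups, with probabilities $u'_G=\mathbb EN_{\min,G}/n\le u_G$. Thus $\mathbb E\hat R_D(\hat f)=\Phi(u')$.

On the segment from $u'$ to $u$,
$$\partial_G\Phi\ge\frac{B_G}2\prod_{G'\ne G}(1-u_{G'})\ge\frac{B_G}4.$$
Lemma 5 now gives
$$\mathbb E[R(\hat f)-\hat R_D(\hat f)]\ge\frac1C\sum_GB_G\min\Big\{\frac1{d_G},\sqrt{\frac{\log(d_G|G|)}{d_Gn}}\Big\}.$$

**Step 3: Parameters.** For (a), take singleton groups with $d_j=\lceil2/q_j\rceil$. Then $q_j/3\le1/d_j\le q_j/2$ and $\log d_j\ge\frac12\log(e/q_j)$.

For (b), take $s$ groups of size $\lfloor c/s\rfloor$ with $d_G=2s$. Then $c_{\rm eff}(\hat f)\le s/2$ and $d_G|G|\ge\max\{2,c\}$. ∎

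#### A.3.6 Proof of Corollary 2

We have $p_j(f)\le P(y_jf_j(x)<1)$. We bound this probability by the Gaussian perturbation argument of Langford and Shawe-Taylor [2002].

Let $\sigma^2=\gamma^2/(2\log(en))$. Let $Q_0$ be the law of the centered Gaussian process with covariance $\sigma^2\langle z_j(x),z_j(x')\rangle/A_j^2$, and let $Q_f$ be its shift by $f_j$. Then $\mathrm{KL}(Q_f\|Q_0)\le B^2/(2\sigma^2)$.

For a function $h$, let $E_h=\{y_jh(x)<1\}$, and let $P_n$ be the empirical measure. We have $\mathbb E_D\exp\big(n[(1-e^{-1})P(E_h)-P_n(E_h)]\big)\le1$. By Markov's inequality and the variational formula for relative entropy, with probability at least $1-\delta/c$, all $f$ satisfy
$$(1-e^{-1})\,\mathbb E_{Q_f}P(E_h)\le\mathbb E_{Q_f}P_n(E_h)+\frac{B^2/(2\sigma^2)+\log(c/\delta)}n.$$
An example with margin below $1$ belongs to $E_h$ with $Q_f$-probability at least $1/2$. An example with margin at least $1+\gamma$ does so with probability at most $1/n$. Hence
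$$p_j(f)\le4\hat m_j(f)+\frac{C(1+B/\gamma)^2\log(ecn/\delta)}n.$$
Take a union bound over $j$ and substitute into Corollary 1(b). ∎

### A.4 Generalization Bounds for Typical LSRL Methods

#### A.4.1 Proof of Theorem 4

The kernel $\frac12(\|x\|+\|v\|-\|x-v\|)$ is positive semidefinite [Schoenberg, 1938]. Let $\psi$ be its feature map, so that $\|\psi(x)\|^2=\|x\|$. Put
$$z(x)=\big(\|x\|/\sqrt r,\ \sqrt r,\ \sqrt2\,\psi(x)\big),\qquad a(v)=\big(\sqrt r,\ \|v\|/\sqrt r,\ -\sqrt2\,\psi(v)\big).$$
Both vectors have norm at most $2\sqrt r$, and $\langle a(v),z(x)\rangle=\|x-v\|$. Thus $f_j(x)=\langle\sum_kw_{jk}a(v_{jk}),z(x)\rangle$. The weight vector has norm at most $2\sqrt{rK}\Lambda$, and $z$ does not depend on the centers. So the class satisfies (1) with $B_j=4\sqrt K\Lambda r$. ∎

#### A.4.2 Proof of Theorem 5

The matrix $W_5\operatorname{diag}(s_j)$ has Frobenius norm at most $b$. So $f_j$ is the sigmoid of a three-layer ReLU network whose layers have Frobenius norms at most $b$, $b$ and $\Lambda$. By Golowich et al. [2018, Theorem 1], these networks have Rademacher complexity at most $(1+\sqrt{6\log2})\Lambda b^2r/\sqrt n$ on every sample. The sigmoid is $\frac14$-Lipschitz, so scalar contraction gives $\tilde{\mathfrak R}_n(\mathcal F_j)\le\Lambda b^2r/\sqrt n$. ∎
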